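\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Pool}{\mathsf{Pool}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tW}{\widetilde W}

\title{Gated Diffusion Filters Are Equivalent to Message Passing\\ on a Sparse Rewiring, up to Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
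\maketitle

\begin{abstract}
Spectral filters, pooling, and rewiring are three ways to give a Graph Neural Network (GNN) long-range interactions. We determine how much the first of them provides. We consider networks that combine local layers, whose gates may depend on the graph, with \emph{diffusion filters}. These are filters bounded and analytic in a fixed sector, such as heat kernels and personalized PageRank at any scale. For every connected undirected graph with polynomially bounded weights, we construct polylogarithmically many node partitions and one rewiring that adds polylogarithmically many edges per node. Diffusion filtering, pooling over these partitions, and message passing on this rewiring simulate one another to error $\eps$ with overhead $\operatorname{polylog}(n/\eps)$. This yields a characterization of over-squashing. On bounded-degree graphs, and at polylogarithmic width and precision, the depth that such a nonlinear network needs to deliver bits between given node pairs equals congestion plus dilation in the rewired graph, up to polylogarithmic factors. For example, sending one bit along every row of a square grid with $n$ nodes takes depth $\widetilde\Theta(n^{1/4})$.
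\end{abstract}

\section{Introduction}

A Message Passing GNN (MPGNN) moves information by one hop per layer, and all traffic between two regions must cross the edges that separate them. The resulting loss of long-range information is called \emph{over-squashing} \citep{alon}. Spatio-Spectral GNNs (S\textsuperscript{2}GNNs) address it by interleaving message passing with filters specified on the Laplacian spectrum \citep{geisler}. That work argues informally that the spectral branch acts like pooling or like a rewired graph. It proves that the sensitivity between distant nodes need not decay exponentially, and it points out that such a bound does not measure long-range ability. It leaves open which long-range computations spectral layers make cheap.

\textbf{We prove an equivalence} that answers this question for diffusion filters and graph-dependent gates (Theorem~\ref{thm:main}). Every connected undirected graph $\G$ with polynomially bounded weights has a sparse supergraph $\G^*$ such that, up to polylogarithmic overhead,
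\[
\text{diffusion filters on }\G\quad\equiv\quad\text{pooling over a few fixed partitions}\quad\equiv\quad\text{message passing on }\G^* .
\]
All three models also have the local layers of $\G$. No assumption on degrees, expansion, or geometry is needed.

\textbf{Both directions must hold for the same graph.} Either direction alone is easy to arrange. Adding an expander gives enough connectivity to run a parallel Laplacian solver \citep{peng}, but diffusion filters cannot in general emulate the expander. Adding nothing gives a graph they can emulate, but on which they are slow to compute. The difficulty is to find edges that suffice to compute the filters and that the filters can operate simultaneously, although a diffusion mixes the signals of all senders.

\textbf{Over-squashing becomes a routing problem.} On bounded-degree graphs, and at polylogarithmic width and precision, the equivalence determines the depth of every bit-transfer task up to polylogarithmic factors (Theorem~\ref{thm:routing}). The lower bound allows arbitrary node-wise nonlinearities. We also describe $\G^*$ (Theorem~\ref{thm:shape}): it has small diameter, it retains the bottlenecks of $\G$, and it has many long edges only if $\G$ has many small eigenvalues. Section~\ref{sec:examples} derives nearly tight bounds for paths, trees, and grids.

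\section{Background}

Let $\G$ be a connected undirected graph without loops on a set $V$ of $n\ge2$ nodes. Its adjacency matrix $A$ has entries in $\{0\}\cup[1,\infty)$. Write $d_v=\sum_uA_{uv}$, $D=\diag(d_v)$, and
\[
N=\max\Big\{16,\sum_vd_v\Big\}.
\]
For polynomially bounded weights, $\log N=O(\log n)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log N$, and $\|\cdot\|$ is the Euclidean or operator norm. The Laplacian $L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. The standard bound $\lambda_2\ge1/(\text{diameter}\cdot\text{volume})$ gives $\lambda_2\ge N^{-2}$.

\textbf{Diffusion filters.} For $0<\alpha\le\frac12$, call $g:[0,2]\to[-1,1]$ \emph{$\alpha$-sectorial} if its restriction to $(0,2]$ extends holomorphically, with modulus at most $1$, to $\{0<|\lambda|<4,\ |\arg\lambda|<\alpha\}$. The value $g(0)$ is free. A \emph{diffusion filter} is a matrix $g(L)$ with $g$ being $\frac12$-sectorial, and $\Diff$ is the set of these matrices. It contains $e^{-tL}$ and $\mu^s(L+\mu I)^{-s}$ for all $t,\mu,s>0$. It also contains the projector onto $\ker L$, which acts as a virtual node. We single out the PageRank filters at dyadic scales:
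\[
\Res=\{R_0,\dots,R_J\},\qquad R_j=\mu_j(L+\mu_jI)^{-1},\qquad\mu_j=2^{-j},\qquad J=\lceil2\log_2N\rceil .
\]
A filter is \emph{$C$-integral-Lipschitz} if it is $C$-Lipschitz as a function of $\log\lambda$. This is the stability condition of \citet{gama}, which \citet{geisler} adopt as a prior. By Cauchy's estimate, $\alpha$-sectorial filters satisfy it with $C=1/\alpha$.

\textbf{Message passing and pooling.} For a graph $\mathcal H$ on $V$, let $\MP(\mathcal H)$ consist of the matrices with entries in $[-1,1]$ that are supported on the diagonal and the edges of $\mathcal H$. We call the elements of $\MP(\G)$ \emph{local}. They describe one layer with fixed node and edge gates. The \emph{pooling matrix} of a partition of $V$ replaces each entry of a vector by the mean over its part.

\section{Method}

We compare architectures by the cost of expressing the linear layers of one through those of another.

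\begin{definition}
A \emph{program} of size $T$ over a set $\mathcal D$ of matrices maps $x_0\in\mathbb R^V$ to $x_T$ by instructions
\[
x_t=B_tx_{t'}+B_t'x_{t''},\qquad t',t''<t,
\]
where each of $B_t,B_t'$ is local or belongs to $\mathcal D$. The set $\mathcal D$ \emph{simulates} a set $\mathcal D'$ if, for each $Y\in\mathcal D'$ and $0<\eps<\frac12$, a program over $\mathcal D$ of size $(\log(N/\eps))^{O(1)}$ computes a matrix within $\eps$ of $Y$. The exponent is an absolute constant.
\end{definition}

Such a program is a linear network of depth and width $O(T)$. Its gates may depend on $\G$, $Y$, and $\eps$, but not on the signal. The proofs of the results below are in Appendix~\ref{app:proofs}.

\subsection{Diffusion Filters, Pooling, and One Rewiring Are Equivalent}

\begin{theorem}\label{thm:main}
For every $\G$ as above there are
\begin{itemize}
\item a set $\Pool$ of $O(\log^5N)$ pooling matrices, and
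\item a graph $\G^*$ on $V$, obtained from $\G$ by adding $O(\log^7N)$ matchings,
\end{itemize}
such that each of $\Diff$, $\Res$, $\Pool$, and $\MP(\G^*)$ simulates the other three.
\end{theorem}

The partitions and the rewiring depend on neither the filter nor the accuracy. Since simulation is transitive, $\G^*$ is extremal in two ways. Every rewiring that simulates the diffusion filters also simulates $\G^*$, and every rewiring that they simulate is simulated by $\G^*$.

The theorem applies layer by layer to nonlinear networks. It also covers nonlinear messages on the added edges: these edges form few matchings, so a node can fetch the state of each new neighbor into separate channels.

\textbf{Idea of the proof.} Let several sources diffuse at once, and say that a source \emph{captures} a node if it supplies nine tenths of the signal there. The proof has three steps.
\begin{enumerate}
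\item \emph{Isolation.} We weaken the edges along which the shares of the sources change. A Hardy inequality shows that the original filter is still a good preconditioner for the modified graph. In that graph the interference between sources is exponentially small. Thus a constant-factor advantage in signal strength becomes a channel of arbitrary precision.
\item \emph{Partitions.} Randomly sampled level sets of PageRank vectors give a preconditioner for $L$ at every scale. They can be covered by few partitions whose clusters are captured by their centers.
\item \emph{Rewiring.} We connect every cluster to its center by short paths. The new edges come in few groups, each well separated in a metric defined by a Green's function. Separation implies capture, so the first step operates a whole group at once.
\end{enumerate}

\subsection{Other Stable Filters and the Spectral Cutoff}

\begin{proposition}\label{prop:filters}
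Let $0<\eps<\frac12$.
\begin{enumerate}
\item[(a)] If $g$ is $\alpha$-sectorial, then $g(L)$ is within $\eps$ of a program over $\Res$ of size $(\alpha^{-1}\log(N/\eps))^{O(1)}$.
\item[(b)] If $|g|\le1$ and $g$ is $C$-integral-Lipschitz, the same holds with size $((1+C)\eps^{-1}\log N)^{O(1)}$.
\item[(c)] For any $\lambda_{\rm cut}\in(0,2]$, each $R_j$ is within $\eps$ of $q(L)+g(L)$. Here $q$ is a polynomial of degree $O(\lambda_{\rm cut}^{-1}\log(1/\eps))$, and $g$ is $4$-integral-Lipschitz and vanishes on $[\lambda_{\rm cut},2]$.
\end{enumerate}
\end{proposition}

By (c), an S\textsuperscript{2}GNN with graph-dependent gates, stable filters, and any fixed cutoff simulates $\G^*$. By (b), $\G^*$ in turn implements all such filters, at a cost polynomial in $1/\eps$. That cost cannot be made polylogarithmic (Appendix~\ref{app:limits}).

\subsection{The Rewiring Shortens Distances and Retains Bottlenecks}

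\begin{theorem}\label{thm:shape}
The graph $\G^*$ constructed for Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item[(a)] Its diameter is $O(\log^2N)$.
\item[(b)] If $V=V_1\sqcup S\sqcup V_2$ and $\G$ has no edge between $V_1$ and $V_2$, then $\G^*$ has $O(|S|\log^7N)$ such edges.
\item[(c)] For an absolute constant $c$ and every $r\ge1$, the number of added edges whose endpoints are at least $r$ hops apart in $\G$ is at most
\[
\log^cN\cdot\#\{i:\lambda_i\le r^{-2}\log^cN\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Over-Squashing Is Congestion Plus Dilation}

A \emph{transfer task} consists of pairs $(u_a,v_a)$ with distinct sources $u_a$ and distinct targets $v_a\ne u_a$. Each source holds one bit, which its target must output. For a graph $\mathcal H$, let $Q(\mathcal H)$ be the minimum of congestion plus dilation over all choices of one $u_a$--$v_a$ path per pair. Congestion is the largest number of paths through an edge, and dilation is the largest number of edges on a path.

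A \emph{$b$-bit diffusion network} of width $w$ keeps a state in $[-2^b,2^b]^w$ at each node. Initially this state depends only on the node's own input. A layer multiplies each channel by a local matrix or a diffusion filter, with an arbitrary error of at most $2^{-b}$ in each entry. Each node then applies any function, which may depend on the node and the layer, to its old state and its $w$ results. The network must be correct for all inputs and all such errors.

\begin{theorem}\label{thm:routing}
Suppose that every node of $\G$ has $O(1)$ neighbors. For every transfer task:
\begin{enumerate}
\item[(a)] some diffusion network with $w,b=\widetilde O(1)$ solves it in depth $\widetilde O(Q(\G^*))$;
\item[(b)] every $b$-bit diffusion network of width $w$ that solves it has depth at least
\[
\frac{Q(\G^*)}{w\,(b+\log N)^{O(1)}} .
\]
\end{enumerate}
\end{theorem}

\section{Results on Paths, Trees, and Grids}\label{sec:examples}

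\begin{corollary}\label{cor:examples}
Consider unweighted graphs with $n$ nodes, and let the width and the number of bits be a sufficiently large fixed power of $\log n$. The optimal depths are as follows.
\begin{center}\upshape\small
\begin{tabular}{lccc}
\toprule
Task & Local layers & With diffusion filters & With an added expander\\
\midrule
Path: first node to last node & $\widetilde\Theta(n)$ & $\widetilde O(1)$ & $\widetilde O(1)$\\
Complete binary tree: left to right leaves & $\widetilde\Theta(n)$ & $\widetilde\Theta(n)$ & $\widetilde O(1)$\\
Square grid: end to end in every row & $\widetilde\Theta(n^{1/2})$ & $\widetilde\Theta(n^{1/4})$ & $\widetilde O(1)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\textbf{Finding (I): distance is no obstacle to a single message.} This is the regime that a sensitivity bound for one pair of nodes describes.

\textbf{Finding (II): bottlenecks persist.} On the tree, diffusion filters save at most a polylogarithmic factor, even if they use the full eigendecomposition.

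\textbf{Finding (III): range and bandwidth compete even without a bottleneck.} The rows of the grid are disjoint paths, so no cut is overloaded, and each message alone could arrive in polylogarithmic depth. Together they need polynomial depth, because only $\widetilde O(n/r^2)$ edges of $\G^*$ span distance $r$ or more.

\section{Related Work}

\textbf{Spectral and spatial GNNs.} \citet{vasileiou} show that, for suitable shift operators, MPGNNs and linear-filter spectral GNNs have the same separation power and, for bounded spectra, the same approximation power. We compare the resources needed. \citet{geisler}, \citet{bianchi}, and \citet{ravi} bound the degree of polynomial filters, with or without exactly treated eigenvectors. Diffusion matrices \citep{gasteiger} and expanders \citep{deac} have both been used for rewiring. We know of no earlier rewiring with efficient simulations in both directions on general graphs.

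\textbf{Simulation theorems.} MPGNNs have been related to distributed algorithms \citep{loukas}, and transformers to massively parallel computation \citep{sanford}. On sequences, gated convolutions with unrestricted kernels simulate arithmetic circuits \citep{arora}. Theorem~\ref{thm:main} is a result of this type for diffusion filters on graphs. The passage to Theorem~\ref{thm:routing} uses the routing theorems of \citet{lmr} and \citet{hwz}.

\textbf{Multilevel solvers.} Laplacian systems can be solved with polylogarithmically many sparse matrix products \citep{peng}, and a resolvent is the expectation of a pooling operator over random forests \citep{pilavci}. These results go in one direction, from sparse or pooled operations to filters. Our auxiliary Lemma~\ref{lem:precond} serves that direction. It has the additive form of \citet{bpx} and uses PageRank level sets, familiar from \citet{acl}. Our contribution is the converse and its compatibility with that direction.

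\textbf{Decay and interference.} Lemma~\ref{lem:isolation} combines the classical supersolution proof of Hardy inequalities \citep{agmon} with the conjugation method of \citet{combes}. The metric in Lemma~\ref{lem:links} is a symmetrized Green metric \citep{blachere,chebotarev}. Connecting a network by few groups of non-interfering links is a theme of wireless networking in geometric path-loss models \citep{moscibroda,halldorsson}. We borrow the notion of capture from that field.

\section{Discussion}

With graph-dependent gates, and up to polylogarithmic factors, diffusion filters provide the connectivity of one sparse graph $\G^*$. This makes precise the analogy with pooling and rewiring proposed by \citet{geisler}. It also turns questions about the depth of spectral architectures into questions about paths in $\G^*$. Two natural problems remain: whether training finds suitable gates, and whether a similar equivalence holds for the Magnetic Laplacian of a directed graph.

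\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

\textbf{Errors.} The matrices in our programs have norm at most $N$, so $\|x_t\|\le(2N)^t\|x_0\|$. By induction on $t$, changing every matrix by at most $\eta\le1$ changes the matrix computed by a program of size $T$ by at most
\begin{equation}\label{eq:error}
(4N)^T\eta .
\end{equation}
Taking $\eta=\eps(4N)^{-T}$ shows that simulation is transitive. Multiplying by a scalar of size $N^{O(1)}$ takes $O(\log N)$ instructions. We therefore use gates of that size freely.

\textbf{Green's functions.} For a symmetric $W$ with $0\le W\le A$ entrywise, put
\[
M_j(W)=(1+\mu_j)D-W,\qquad M_j=M_j(A).
\]
Then $M_j(W)\succeq\mu_jD\succeq N^{-3}I$ and $R_j=\mu_jD^{1/2}M_j^{-1}D^{1/2}$. The inverse
\[
G=M_j(W)^{-1}=\sum_{t\ge0}(1+\mu_j)^{-t-1}(D^{-1}W)^tD^{-1}
\]
is symmetric and entrywise nonnegative. Consider the walk that moves from $u$ to $v$ with probability $W_{uv}/d_u$ and dies with the remaining probability. Let $\tau_v\in[0,\infty]$ be its hitting time of $v$, and set $F(u,v)=\mathbb E_u(1+\mu_j)^{-\tau_v}$. The series and the strong Markov property give
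\begin{equation}\label{eq:green}
G(u,v)=F(u,v)G(v,v),\qquad G(u,z)\ge F(u,v)G(v,z),\qquad\frac1{2N}\le G(v,v)\le N^3 .
\end{equation}

\textbf{Preconditioning.} Let $M=M_j(W)$, and let $B$ be symmetric with $a_1M^{-1}\preceq B\preceq a_2M^{-1}$. Starting at $y=0$, $t$ steps of the Richardson iteration $y\leftarrow y+a_2^{-1}B(x-My)$ compute $M^{-1}$ with error at most $N^3(1-a_1/a_2)^t$. Each step uses $B$ once and otherwise only local matrices. So $O((a_2/a_1)\log(N/\eps))$ steps give error $\eps$.

\subsection{Proof of Proposition~\ref{prop:filters}}

Let $\varphi(\lambda)=\sum_{j=0}^J\lambda/(\lambda+\mu_j)$, so that $\varphi(L)=\sum_j(I-R_j)$. For $\lambda\in[\mu_J,2]$ some $j$ has $\lambda/\mu_j\in[1,2]$, whence
\begin{equation}\label{eq:phi}
\lambda\varphi'(\lambda)=\sum_j\frac{\lambda\mu_j}{(\lambda+\mu_j)^2}\ge\frac29 .
\end{equation}
Let $\Pi$ project onto $\ker L$. Since $\mu_J\le\lambda_2$, we have $\|R_J^t-\Pi\|\le2^{-t}$. The matrix $X=\varphi(L)+\varphi(2)\Pi$ has its spectrum in $\mathcal I=[\varphi(\mu_J),\varphi(2)]$, an interval of length between $1$ and $J+1$.

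If a real polynomial $q$ approximates $g\circ\varphi^{-1}$ on $\mathcal I$ within $\eps/2$, then $q(X)+(g(0)-q(\varphi(2)))\Pi$ approximates $g(L)$ within $\eps/2$. The Chebyshev coefficients of $q$ on $\mathcal I$ are $O(1)$. By the three-term recurrence and \eqref{eq:error}, the required program has size polynomial in $\deg q$ and $\log(N/\eps)$. It remains to bound the degree.

(a) The derivative of $u\mapsto\varphi(e^u)$ is $\sum_j\frac14\cosh^{-2}((u-\log\mu_j)/2)$. Its real part is positive on the convex strip $|\operatorname{Im}u|<\pi/2$, so the map is injective there. By \eqref{eq:phi} and Koebe's quarter theorem, the image of the disc of radius $\alpha$ about $\log\lambda$ contains the disc of radius $\alpha/18$ about $\varphi(\lambda)$, for every $\lambda\in[\mu_J,2]$. Hence $g\circ\varphi^{-1}$ is holomorphic and bounded by $1$ within distance $\alpha/18$ of $\mathcal I$. By Bernstein's theorem its $i$th Chebyshev coefficient has modulus at most $2(1+\Omega(\alpha/J))^{-i}$. Degree $O((J/\alpha)\log(J/(\alpha\eps)))$ suffices.

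(b) By \eqref{eq:phi}, $g\circ\varphi^{-1}$ is $(9C/2)$-Lipschitz on $\mathcal I$. Jackson's theorem gives degree $O(1+CJ/\eps)$.

(c) With $y=(2-\lambda)/(2+\mu_j)$ we have
\[
\frac{\mu_j}{\lambda+\mu_j}=\frac{\mu_j}{2+\mu_j}\sum_{i<p}y^i+\frac{\mu_j}{\lambda+\mu_j}\,y^p .
\]
The last term lies in $[0,e^{-p\lambda/2}]$. It is $\frac54$-integral-Lipschitz because $pt(1-t)^{p-1}\le1$ on $[0,1]$. Multiply it by the window that falls linearly from $1$ at $\lambda_{\rm cut}/2$ to $0$ at $\lambda_{\rm cut}$. This adds at most $2$ to the constant and causes an error of at most $e^{-p\lambda_{\rm cut}/4}$. \qed

\subsection{Isolating Captured Regions}

Fix $M=M_j(W)$ and finitely many sources $i$, with positions $z_i\in V$ and strengths $\nu_i>0$. Define their fields and shares by
\[
h_i=\nu_iM^{-1}e_{z_i},\qquad H=\sum_ih_i,\qquad\sigma_i=h_i/H .
\]
On components of $W$ without a source, $H=0$ and we set $\sigma_i=0$. Write $\sigma(v)=(\sigma_i(v))_i$. Source $i$ \emph{captures} $v$ if $\sigma_i(v)\ge9/10$. By \eqref{eq:green}, $h_i(v)=F(v,z_i)h_i(z_i)$ and $H(v)\ge F(v,z_i)H(z_i)$. So a source that captures any node also captures its own position.

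\begin{lemma}[Hardy inequality for shares]\label{lem:hardy}
For all $x\in\mathbb R^V$, summing over unordered edges,
\[
\sum_{uv}W_{uv}\,\|\sigma(u)-\sigma(v)\|^2\,|x_ux_v|\le x^\top Mx .
\]
\end{lemma}

\begin{proof}
It suffices to treat a component on which $H>0$. Put
\[
\Phi(v)=H(v)\big(2-\|\sigma(v)\|^2\big)\in[H(v),2H(v)],\qquad\gamma_i(v)=2-2\sigma_i(v)+\|\sigma(v)\|^2\ge0 .
\]
Expanding both sides shows that, for all $u$ and $v$,
\[
\sum_i\gamma_i(v)h_i(u)=\Phi(u)+H(u)\|\sigma(u)-\sigma(v)\|^2 .
\]
Multiply by $M_{vu}$ and sum over $u$. The left side becomes $\sum_i\gamma_i(v)(Mh_i)(v)\ge0$. Therefore
\[
(M\Phi)(v)\ge\sum_uW_{uv}H(u)\|\sigma(u)-\sigma(v)\|^2 .
\]
The inequality $2x_ux_v\le x_v^2\Phi(u)/\Phi(v)+x_u^2\Phi(v)/\Phi(u)$ now gives
\[
x^\top Mx\ge\sum_vx_v^2\frac{(M\Phi)(v)}{\Phi(v)}
\ge\frac12\sum_{uv}W_{uv}\|\sigma(u)-\sigma(v)\|^2\Big(x_v^2\frac{H(u)}{H(v)}+x_u^2\frac{H(v)}{H(u)}\Big).
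\]
The last bracket is at least $2|x_ux_v|$.
\end{proof}

\begin{lemma}[Isolation]\label{lem:isolation}
For every $m\ge1$ there is a symmetric $\tW$ with $\tW_{uv}\in\{0\}\cup[W_{uv}/2,W_{uv}]$ such that $\tM=M_j(\tW)$ satisfies:
\begin{enumerate}
\item[(a)] $\frac12M\preceq\tM\preceq(1+32m^2)M$;
\item[(b)] $\tM^{-1}(u,v)\le N^3e^{-m}$ if $u$ and $v$ are captured by different sources;
\item[(c)] $\tM^{-1}(v,z_i)\ge\frac23M^{-1}(v,z_i)$ if $i$ captures $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_i=m\min\{1,(4\sigma_i-2)_+\}$. It equals $0$ where $\sigma_i\le\frac12$ and $m$ where $\sigma_i\ge\frac34$. Set
\[
\rho_{uv}=\max_i|f_i(u)-f_i(v)|\le4m\|\sigma(u)-\sigma(v)\|,\qquad
\tW_{uv}=\begin{cases}W_{uv}/\cosh\rho_{uv},&\rho_{uv}\le1,\\0,&\rho_{uv}>1.\end{cases}
\]

(a) We have $0\le W_{uv}-\tW_{uv}\le W_{uv}\rho_{uv}^2$. By Lemma~\ref{lem:hardy},
\[
x^\top(\tM-M)x=2\sum_{uv}(W_{uv}-\tW_{uv})x_ux_v\le32m^2\,x^\top Mx .
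\]
For the other bound, write $x^\top Mx$ as $\sum_{uv}W_{uv}(x_u-x_v)^2$ plus a nonnegative diagonal form. Passing to $\tM$ replaces $(x_u-x_v)^2$ by $x_u^2+x_v^2$ on the removed weight. This loses at most a factor of $2$.

(b) Let $i$ capture $u$, and let $E=\diag(e^{f_i})$. The symmetric part of $E\tM E^{-1}$ is $M_j(W')$, where $W'_{xy}=\tW_{xy}\cosh(f_i(x)-f_i(y))\le A_{xy}$. It is therefore at least $N^{-3}I$, which implies $\|E\tM^{-1}E^{-1}\|\le N^3$. The $(u,v)$ entry of this matrix is $e^m\tM^{-1}(u,v)$.

(c) Let $y=h_i-3(H-h_i)=H(4\sigma_i-3)$ and $V^+=\{\sigma_i\ge\frac34\}$. Then $My\le\nu_ie_{z_i}$ entrywise. The positive part $y_+$ equals $y$ on $V^+$ and vanishes elsewhere. Within $V^+$ we have $\rho=0$, so $\tM$ and $M$ agree on $V^+\times V^+$. Off-diagonal entries are nonpositive, and hence
\[
\tM y_+=My_+\le My\ \text{ on }V^+,\qquad\tM y_+\le0\ \text{ off }V^+ .
\]
Thus $\tM y_+\le\nu_ie_{z_i}$. Multiplying by the nonnegative matrix $\tM^{-1}$ gives $y_+\le\nu_i\tM^{-1}e_{z_i}$. At a node captured by $i$ we have $H-h_i\le h_i/9$, so $y\ge\frac23h_i$.
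\end{proof}

\begin{lemma}[Broadcast]\label{lem:broadcast}
Suppose that every $v\in U_i$ is captured by $i$ and satisfies $M^{-1}(v,z_i)\ge N^{-9}$. Then $\{\mu_jM^{-1}\}$ simulates $Y=\sum_i\one_{U_i}e_{z_i}^\top$ and $Y^\top$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:isolation} with $m=\log(N^{14}/\eps)$. Let $Z=\{z_i:U_i\ne\emptyset\}$. Let $E$ be diagonal, with entry $1/\tM^{-1}(v,z_i)\le\frac32N^9$ at $v\in U_i$ and $0$ elsewhere. The matrix $E\tM^{-1}\diag(\one_Z)$ agrees with $Y$ on the support of $Y$. By (b), its other entries are at most $\frac32N^{12}e^{-m}$, so it is within $\eps/2$ of $Y$. By (a), $M^{-1}$ preconditions $\tM$ with ratio $O(m^2)$. The Richardson iteration therefore implements this matrix and its transpose.
\end{proof}

\subsection{Constructing the Partitions}

Let $\pi_{j,z}=\mu_jM_j^{-1}e_z$. This vector is nonnegative and largest at $z$. Since $M_j\one=\mu_jD\one$,
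\begin{equation}\label{eq:mass}
\sum_zd_z\pi_{j,z}(v)=1\qquad\text{for all }v .
\end{equation}
Let $\Theta=\{2^{-1},2^{-2},\dots,2^{-\lceil3\log_2N\rceil}\}$. For $\theta\in\Theta$ define $\psi_{j,z,\theta}=\min\{(\pi_{j,z}-\theta)_+,\theta\}$.

Run $s=\lceil C\log^2N\rceil$ independent rounds, with $C$ a large constant. In each round, select every triple $(j,z,\theta)$ with $\pi_{j,z}(z)>\theta$ independently with probability $d_z\theta$. This number is below $1$ by \eqref{eq:mass}. Index the selections by $i$, with multiplicity, and write $j_i,z_i,\theta_i,\pi_i,\psi_i$ for their data. The support of $\psi_i$ is $\Omega_i=\{\pi_i>\theta_i\}$.

\begin{lemma}\label{lem:precond}
With probability at least $\frac12$, the following hold for all $j$ and $v$:
\begin{gather}
\sum_{i:\,j_i=j}\min\{\pi_i(v)/\theta_i,1\}\le\Lambda:=2s|\Theta|=O(\log^3N),\label{eq:load}\\
\Omega\Big(\frac1{\log N}\Big)M_j^{-1}\preceq B_j:=\sum_{i:\,j_i\le j}\frac{\psi_i\psi_i^\top}{s\mu_{j_i}\theta_i}\preceq O(\log^2N)\,M_j^{-1}.\label{eq:precond}
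\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:mass}, the sum in \eqref{eq:load} has mean at most $s|\Theta|$. Its terms are independent and lie in $[0,1]$. The Chernoff bound and a union bound prove \eqref{eq:load} with probability at least $\frac34$.

The vector $\psi=\psi_{l,z,\theta}$ is a nondecreasing $1$-Lipschitz function of $\pi=\pi_{l,z}$, and $0\le\psi\le\pi$. Comparing quadratic forms term by term gives, for $l\le j$,
\begin{equation}\label{eq:energy}
\psi^\top M_j\psi\le\psi^\top M_l\psi\le\psi^\top M_l\pi=\mu_l\psi(z)\le\mu_l\theta .
\end{equation}
By \eqref{eq:load}, each edge meets at most $2(J+1)\Lambda$ of the sets $\Omega_i$. Write $B_j=XX^\top$, where $X$ has columns $\psi_i/\sqrt{s\mu_{j_i}\theta_i}$. Cauchy--Schwarz on each edge and node, together with \eqref{eq:energy}, gives $X^\top M_jX\preceq(2(J+1)\Lambda/s)I$. This is the upper bound in \eqref{eq:precond}.

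For the lower bound, note that $\sum_\theta\psi_{l,z,\theta}=\pi_{l,z}-\xi_{l,z}$ with $0\le\xi_{l,z}\le N^{-3}$. By Cauchy--Schwarz,
\[
x^\top\mathbb E[B_j]x=\sum_{l\le j}\sum_z\frac{d_z}{\mu_l}\sum_\theta\langle\psi_{l,z,\theta},x\rangle^2
\ge\frac1{|\Theta|}\sum_{l\le j}\sum_z\frac{d_z}{\mu_l}\Big(\frac12\langle\pi_{l,z},x\rangle^2-\langle\xi_{l,z},x\rangle^2\Big).
\]
The main term is controlled by
\[
\sum_{l\le j}\sum_z\frac{d_z}{\mu_l}\pi_{l,z}\pi_{l,z}^\top=D^{-1/2}\Big(\sum_{l\le j}\mu_l(L+\mu_lI)^{-2}\Big)D^{-1/2}\succeq\frac3{16}M_j^{-1}.
\]
To check this at an eigenvalue $\lambda$, keep only the largest $\mu_l\le\lambda+\mu_j$, for which $1\le(\lambda+\mu_j)/\mu_l\le3$. For the remainder,
\[
\langle\xi_{l,z},x\rangle^2\le N^{-6}\|x\|_1^2\le N^{-5}x^\top D^{-1}x\le3N^{-5}x^\top M_j^{-1}x,
\]
and $\sum_{l,z}d_z/\mu_l\le4N^3$. As $12N^{-2}\le\frac3{64}$, we obtain $\mathbb E[B_j]\succeq\frac3{64|\Theta|}M_j^{-1}$.

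By \eqref{eq:energy}, $M_j^{1/2}B_jM_j^{1/2}$ is a sum of independent positive semidefinite matrices of norm at most $1/s$. If such a sum has expectation at least $aI$, its least eigenvalue is below $a/2$ with probability at most $ne^{-as/8}$ \citep{tropp}. Take $a=3/(64|\Theta|)$ and a union bound over $j$.
\end{proof}

Fix an outcome satisfying Lemma~\ref{lem:precond}. For each scale $j$, draw $\lceil C\Lambda\log N\rceil$ independent subsets of $\{i:j_i=j\}$, called \emph{colors}. Each index enters each color independently with probability $1/(20\Lambda)$. Regard a color $c$ as a system of sources for $M_j$ with fields $h_i=\pi_i/\theta_i$, and set
\[
U_{c,i}=\{v\in\Omega_i:\ i\text{ captures }v\text{ in }c\}.
\]

Fix $v\in\Omega_i$ and condition on $i\in c$. By \eqref{eq:load} and Markov's inequality, the sum of $\min\{h_{i'}(v),1\}$ over the other indices of $c$ is below $1/9$ with probability at least $\frac12$. In that case no term is truncated. Since $h_i(v)>1$, source $i$ then captures $v$. There are at most $n(J+1)\Lambda$ pairs $(i,v)$ with $v\in\Omega_i$. By a union bound we may fix the colors so that
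\begin{equation}\label{eq:cover}
\Omega_i=\bigcup_cU_{c,i}\qquad\text{for every }i .
\end{equation}

The nonempty sets $U_{c,i}$ are the \emph{clusters} of $c$. They are disjoint, and each contains its \emph{center} $z_i$. Moreover,
\begin{equation}\label{eq:audible}
M_j^{-1}(v,z_i)\ge N^{-3}/2\qquad\text{for }v\in U_{c,i}.
\end{equation}
Add one further color of scale $J$, with a single source $z$ and the single cluster $V$. It also satisfies \eqref{eq:audible}. Indeed, the commute-time identity gives $\mathbb E_v\tau_z\le N^2$, so $F(v,z)\ge e^{-1}$ by Jensen's inequality, and \eqref{eq:green} applies.

Complete the clusters of each color to a partition by singletons, and let $P_c$ be its pooling matrix. Define $\Pool=\{P_c\}$. It has $O(J\Lambda\log N)=O(\log^5N)$ elements.

\subsection{Constructing the Rewiring}

Fix a color of scale $j^*$, with clusters $U_i$ and set of centers $Z$. Apply Lemma~\ref{lem:isolation} to $M_{j^*}$ and its sources with $m=C'\log^3N$, where $C'$ is a large constant. Call the edges with $\tW_{uv}>0$ \emph{retained}. Their weights are at least $\frac12$. For $0\le j\le j^*$ put $G_j=M_j(\tW)^{-1}$, and let $F_j$ be the corresponding function in \eqref{eq:green}. Adding $(\mu_j-\mu_{j^*})D$ to the matrices in Lemma~\ref{lem:isolation}(a) gives
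\begin{equation}\label{eq:allscales}
\tfrac12M_j\preceq M_j(\tW)\preceq(1+32m^2)M_j .
\end{equation}
Define
\[
\delta_j(u,v)=-\log\frac{G_j(u,v)}{\sqrt{G_j(u,u)G_j(v,v)}}=-\tfrac12\log\big(F_j(u,v)F_j(v,u)\big)\in[0,\infty].
\]
By \eqref{eq:green}, $\delta_j$ satisfies the triangle inequality, and
\begin{equation}\label{eq:metric}
N^{-2}e^{-\delta_j(u,v)}\le G_j(u,v)\le N^3e^{-\delta_j(u,v)} .
\end{equation}
Since $1+\mu\le1+2\mu\le(1+\mu)^2$, Jensen's inequality gives $\delta_j\le\delta_{j-1}\le2\delta_j$.

Let $\beta=7\log N$. A \emph{$j$-step} is a pair of distinct nodes with $\delta_j\le\beta$. A set of $j$-steps is \emph{separated} if any two endpoints from different members have $\delta_j>2\beta$. In particular, it is a matching. We use four facts.
\begin{enumerate}
\item[(F1)] Each $v\in U_i$ has $\delta_{j^*}(v,z_i)\le\beta$, and $\delta_{j^*}(v,z)\ge m-5\log N$ for every other center $z$. This follows from Lemma~\ref{lem:isolation}(b,c), \eqref{eq:audible}, and \eqref{eq:metric}.
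\item[(F2)] A retained edge is a $j$-step for every $j$, because $F_j\ge1/(4N)$ in both directions.
\item[(F3)] The endpoints of a $0$-step are joined by $O(\log N)$ retained edges, because $F_0(u,v)=\mathbb E_u2^{-\tau_v}$.
\item[(F4)] If $\delta_j(u,v)\le t\beta$ for an integer $t\ge1$, then $u$ and $v$ are joined by at most $4t$ $j$-steps.
\end{enumerate}
To prove (F4), suppose that $\delta_j(u,v)>\beta$. Let $\partial$ be the set of nodes outside the ball $\{\delta_j(u,\cdot)\le\beta\}$ that have a retained edge into it. A walk from $u$ to $v$ must visit $\partial$, so $F_j(u,v)\le\sum_{y\in\partial}F_j(u,y)F_j(y,v)$. The same inequality holds for $e^{-\delta_j}$, since the diagonal factors cancel. Hence some $y\in\partial$ satisfies
\[
\delta_j(y,v)\le\delta_j(u,v)-\delta_j(u,y)+\log n\le\delta_j(u,v)-\beta/2 .
\]
By (F2), $y$ is within two $j$-steps of $u$. Iterating proves (F4).

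\begin{lemma}[Shortcuts]\label{lem:links}
There are $O(\log^2N)$ separated sets, at scales $j\le j^*$, with the following property. In the graph formed by their members and the retained edges, every $v\in U_i$ is within $O(\log^2N)$ hops of $z_i$, and $z_i$ is its unique nearest center.
\end{lemma}

\begin{proof}
Call the members of the chosen sets \emph{links}. In statements about connectivity, we identify all of $Z$ to one node.

\emph{Step 1: connecting $k$ terminals with $O(k\log N)$ edges.} Let $k\ge1$ terminals in $\bigcup_iU_i\setminus Z$ be given. We pass through the scales $j=j^*,\dots,0$ and maintain a list of \emph{pending} $j$-steps. Together with the links chosen so far in this step, they connect all terminals to $Z$. Pending steps outside the component of $Z$ are discarded. Initially the list joins each terminal to its center, which (F1) allows.

While the list has length $\ell>132k$, choose a maximal separated subset $\mathcal M$ of it. If $|\mathcal M|\ge\ell/132$, turn its members into links and remove them from the list.

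Otherwise we construct a shorter list. Choose one endpoint of each member of $\mathcal M$ as its anchor. By maximality, every endpoint of a pending step is within $\delta_j$-distance $4\beta$ of an anchor, and so within $16$ steps of it by (F4). Divide the component of $Z$ into \emph{pieces}, the connected components under links alone. Every piece meets a pending step. We can thus label it by an anchor that all its nodes reach using links and at most $16$ steps.

Form an auxiliary graph on the anchors, the terminals, and $Z$. Join two of them if they can be connected using links and at most $33$ steps. Each of these nodes is equal or adjacent to the label of its piece. The labels of two pieces joined by a pending step are also equal or adjacent. So the auxiliary graph is connected. A spanning tree of it yields a valid new list of length at most $33(|\mathcal M|+k)\le\ell/2$.

In both cases the length falls to at most $\frac{131}{132}\ell$. Once it is at most $132k$, we move to the next scale. As $\delta_{j-1}\le2\delta_j$, fact (F4) replaces each pending $j$-step by at most eight $(j-1)$-steps. Every scale therefore starts with at most $1056k$ pending steps. It contributes $O(1)$ separated sets with $O(k)$ links in total. After scale $0$, use (F3) to replace the remaining steps by retained edges. The terminals are now connected to $Z$ by $O(k\log N)$ links and retained edges, and we have used $O(\log N)$ separated sets.

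\emph{Step 2: halving the terminals.} Take a spanning tree of this connected subgraph, and traverse each of its edges twice in a closed walk starting at $Z$. Cut the walk into $\lceil k/2\rceil$ segments of length $O(\log N)$. From each segment except the first, keep one terminal if it contains any. Fewer than $k/2$ terminals are kept. Every terminal is within $O(\log N)$ hops of a kept terminal or of $Z$.

Start with all nodes of $\bigcup_iU_i\setminus Z$ and repeat both steps on the kept terminals. After $O(\log N)$ rounds none remain. We have used $O(\log^2N)$ separated sets, and every $v\in U_i$ is within $t_0=O(\log^2N)$ hops of $Z$. The constants do not depend on $m$.

\emph{Step 3: identifying the center.} Every link and every retained edge has $\delta_{j^*}\le\beta$. A center within $t_0$ hops of $v$ thus has $\delta_{j^*}$-distance at most $t_0\beta$ from $v$. Choose $C'$ so that $m-5\log N>t_0\beta$. By (F1), that center is $z_i$.
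\end{proof}

Let $\G^*$ be $\G$ together with the links of all colors. They form $O(\log^7N)$ matchings. For a separated set with members $(u_a,v_a)$, oriented arbitrarily, \eqref{eq:metric} gives
\begin{equation}\label{eq:dominant}
G_j(v_a,u_a)\ge N^{-9},\qquad\sum_{a'\ne a}G_j(v_a,u_{a'})\le nN^{-11}\le N^{-10}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We have $\Res\subseteq\Diff$, and $\Res$ simulates $\Diff$ by Proposition~\ref{prop:filters}(a). By transitivity, three more simulations suffice. For a color $c$, let $Y_c=\sum_i\one_{U_{c,i}}e_{z_i}^\top$.

\textbf{$\Pool$ simulates $\Res$.} The matrix $Y_c$ is $P_c$ times the diagonal matrix with entry $|U_{c,i}|$ at each center $z_i$ and $0$ elsewhere. Using \eqref{eq:cover}, assign each pair $(i,v)$ with $v\in\Omega_i$ to one color for which $v\in U_{c,i}$. Let $\Psi_c$ be diagonal, with entry $\psi_i(v)$ at $v$ if $(i,v)$ is assigned to $c$. Let $E_{cc'}$ be diagonal, with entry $1/(s\mu_{j_i}\theta_i)$ at $z_i$ if $j_i\le j$ and both $U_{c,i}$ and $U_{c',i}$ are nonempty. All other entries are zero. These definitions are unambiguous because the clusters of a color are disjoint. Then
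\[
B_j=\sum_{c,c'}\Psi_cY_cE_{cc'}Y_{c'}^\top\Psi_{c'} ,
\]
so $B_j$ has an exact program over $\Pool$ of size $\widetilde O(1)$. By \eqref{eq:precond}, the Richardson iteration simulates $M_j^{-1}$, and hence $R_j$.

\textbf{$\MP(\G^*)$ simulates $\Pool$.} In the graph of Lemma~\ref{lem:links}, take a breadth-first forest rooted at $Z$. Let $X\in\MP(\G^*)$ copy the value of each node to its children. By that lemma,
\[
Y_c=\diag(\one_{\bigcup_iU_{c,i}})\,(I+X+\dots+X^{t_0})\,\diag(\one_Z).
\]
Thus $Y_c$ and $Y_c^\top$ have exact programs of size $O(\log^2N)$. Finally $P_c=Y_cEY_c^\top+E'$ for diagonal $E$ and $E'$. Here $E$ divides by the cluster size at each center, and $E'$ selects the nodes outside all clusters.

\textbf{$\Res$ simulates $\MP(\G^*)$.} Consider one separated set, with its matrix $G_j=M_j(\tW)^{-1}$. By \eqref{eq:allscales} and the Richardson iteration, $\Res$ simulates $\mu_jG_j$. Place a source of strength $1$ at each $u_a$. By \eqref{eq:dominant} and $N\ge16$, it captures $v_a$ with respect to $M_j(\tW)$. Lemma~\ref{lem:broadcast}, applied to $M_j(\tW)$, then simulates $Y=\sum_ae_{v_a}e_{u_a}^\top$ and $Y^\top$. Every element of $\MP(\G^*)$ is a local matrix plus $O(\log^7N)$ matrices of these two forms, each multiplied by a diagonal gate. \qed

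\subsection{Proof of Theorem~\ref{thm:shape}}

(a) Apply Lemma~\ref{lem:links} to the color whose only cluster is $V$.

(b) Fix a separated set, and write $M=M_j(\tW)$ and $G=M^{-1}$. The $(V_2,V_1)$ block of $MG=I$ reads $M_{V_2V_2}G_{V_2V_1}+M_{V_2S}G_{SV_1}=0$. So $G_{V_2V_1}$ has rank at most $|S|$. Orient the crossing links so that $u_a\in V_1$ and $v_a\in V_2$. By \eqref{eq:dominant}, the submatrix $(G(v_a,u_{a'}))_{a,a'}$ is strictly diagonally dominant and hence invertible. Each separated set therefore has at most $|S|$ crossing links.

(c) Fix a separated set and its matrix $Y=\sum_ae_{v_a}e_{u_a}^\top$. Take a program over $\Res$ of size $T=\widetilde O(1)$ that approximates $Y$ within $\frac14$, and put $\eta=(4N)^{-T}/4$. Let $\kappa=r^{-2}\log^{c-1}N$ and $k=\#\{i:\lambda_i\le\kappa\}$. If $\kappa>1$, the count in the theorem is $n$ and the claim is immediate. So assume $\kappa\le1$.

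Chebyshev approximation of the inverse gives polynomials $q_j$ of degree at most $p=O(\kappa^{-1/2}\log(1/\eta))$ with $|\mu_j/(\lambda+\mu_j)-q_j(\lambda)|\le\eta$ on $[\kappa,2]$. Thus $R_j$ is within $\eta$ of $q_j(L)$ plus a matrix of rank at most $k$. This is the spatio-spectral splitting of \citet{geisler}. Substitute it into the program. Removing one low-rank term changes the computed matrix by rank at most $k$. By \eqref{eq:error} we obtain
\[
\|Y-Y_{\rm loc}-Y_{\rm low}\|\le\tfrac12,\qquad\operatorname{rank}Y_{\rm low}\le2kT,\qquad Y_{\rm loc}(u,v)=0\ \text{ if }\dist_\G(u,v)>pT .
\]

As in \citet{hwz}, we pass to links whose sources are far from all of their targets. Every $n$-point metric has a random partition into parts of diameter less than $r$ in which any given ball of radius $r/(C_0\log n)$ is uncut with probability at least $\frac12$ \citep{bartal}. Here $C_0$ is an absolute constant. For large $c$, this radius exceeds $pT$. Mark each part red or blue by a fair coin. Call a link of length at least $r$ \emph{good} if the ball around $u_a$ lies in a red part and $v_a$ lies in a blue part. This has probability at least $\frac18$, so in some outcome at least an eighth of these links are good.

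On the rows $v_a$ and columns $u_a$ of the good links, $Y$ is the identity and $Y_{\rm loc}$ vanishes. Hence $Y_{\rm low}$ is invertible there. The separated set thus has at most $16kT$ links of length at least $r$. Sum over the $O(\log^7N)$ sets. \qed

\subsection{Proof of Theorem~\ref{thm:routing}}

(a) By \citet{lmr}, packets on simple paths with congestion plus dilation $Q$ can be delivered in $O(Q)$ rounds, with one packet per edge and round and with edge queues of constant size. On $\G^*$, each node then stores $\widetilde O(1)$ bits. The edges of $\G^*$ split into $\widetilde O(1)$ matchings. To perform a round, run the program of Theorem~\ref{thm:main} with $\eps=1/(4N)$ for each matching and direction, and round the results to bits. These programs have size $T=\widetilde O(1)$. The induction behind \eqref{eq:error} shows that $b=O(T\log N)$ bits keep the states in range and the additional error below $\frac14$.

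(b) We turn a network of depth $\ell$ into a communication protocol on $\G^*$. Every node stores its own state and evaluates its own functions. A channel has norm at most $2^bN$. To multiply it by a diffusion filter, use a program over $\MP(\G^*)$ with error $2^{-2b}/(2N)$. Its size is $T=(b+\log N)^{O(1)}$. A local matrix needs one instruction.

In each instruction, nodes send two numbers to their neighbors. Rounding these numbers to $O(b+T\log N)$ bits keeps the total error below $2^{-b}$ per entry, which the network tolerates. So the task is solved in $\ell w(b+\log N)^{O(1)}$ rounds with one bit per edge, direction, and round.

Theorem~1.2 of \citet{hwz} states the following for $K\ge2$ unit-size packets in an undirected network. If an arbitrary coding protocol delivers them in $t$ rounds, then a protocol that only forwards packets does so in $O(t\log^2K)$ rounds. The paths of that protocol have congestion and dilation $O(t\log^2K)$. For $K=1$, the distance between source and target is at most $t$. As $K\le N$, we conclude that $Q(\G^*)\le\ell w(b+\log N)^{O(1)}$. \qed

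\subsection{Proof of Corollary~\ref{cor:examples}}

The proof of Theorem~\ref{thm:routing} also shows that message passing alone on a bounded-degree graph $\mathcal H$ has optimal depth $\widetilde\Theta(Q(\mathcal H))$. This gives the first column. It gives the last column too, since a bounded-degree expander routes any permutation with polylogarithmic congestion and dilation \citep{lr}. It remains to prove the middle column.

\textbf{Path and tree.} For the path, use Theorem~\ref{thm:shape}(a). For the tree, apply Theorem~\ref{thm:shape}(b) with $S$ the root. Only $\widetilde O(1)$ edges of $\G^*$ leave the left subtree, so $Q(\G^*)=\widetilde\Omega(n)$. Also $Q(\G^*)\le Q(\G)=O(n)$.

\textbf{Grid, lower bound.} The eigenvalues of $D-A$ are $4\sin^2(\pi a/(2\sqrt n))+4\sin^2(\pi a'/(2\sqrt n))$ for $0\le a,a'<\sqrt n$. As degrees are at most $4$, we get $\#\{i:\lambda_i\le\lambda\}=O(1+n\lambda)$. Measure the length of an edge of $\G^*$ by the distance of its endpoints in $\G$. By Theorem~\ref{thm:shape}(c), there are $\widetilde O(n/r^2)$ edges of length at least $r>1$. Summing dyadically, their total length is $\widetilde O(n/r)$.

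Let $Q=Q(\G^*)$ and $r=(\sqrt n-1)/(2Q)$. If $r\le1$ we are done. Otherwise, each of the $\sqrt n$ paths covers length at least $(\sqrt n-1)/2$ on edges of length at least $r$. Each edge is used at most $Q$ times. Hence
\[
\tfrac12\sqrt n(\sqrt n-1)\le Q\cdot\widetilde O(n/r)=\widetilde O(Q^2\sqrt n),
\]
and $Q=\widetilde\Omega(n^{1/4})$.

\textbf{Grid, upper bound.} Let $r=\lceil n^{1/4}\rceil$, and number the coordinates from $0$. Join the nodes $(x,y)$ and $(x+r,y)$ whenever $r$ divides $x$ and $y$. In the resulting bounded-degree graph, route each bit through a nearby row divisible by $r$. This has congestion plus dilation $O(r+\sqrt n/r)=O(n^{1/4})$. By the argument for Theorem~\ref{thm:routing}(a), it suffices to simulate the new edges.

Choose $j$ with $r^{-2}/2<\mu_j\le r^{-2}$. Let $uv$ be a new edge. By the standard Gaussian lower bound for simple random walk on a square, a walk from $u$ is at $v$ at time $r^2$ with probability $\Omega(r^{-2})$; the parities match because $r^2\equiv r\pmod2$. So $M_j^{-1}(u,v)=\Omega(r^{-2})\ge N^{-9}$ for large $n$.

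For arbitrary $u$ and $v$, conjugate $M_j$ as in Lemma~\ref{lem:isolation}(b), using $f=\dist_\G(\cdot,v)/(2r)$. Since $\cosh(1/(2r))-1\le\mu_j/2$, this gives $M_j^{-1}(u,v)\le4r^2e^{-\dist_\G(u,v)/(2r)}$. Split the new edges periodically into $O(\log^2n)$ classes whose members are at least $40r\log N$ apart. Within a class, each left endpoint captures its right endpoint. Lemma~\ref{lem:broadcast} completes the proof. \qed

\section{Limitations}\label{app:limits}

\textbf{Some restriction on the filters is necessary.} On a cycle with $n=4k$ nodes, the Chebyshev filter $T_k(I-L)$ averages the shifts by $k$ and $-k$. A single such layer moves the bits of one arc of length $k$ to the next arc. By Theorems~\ref{thm:shape}(b) and~\ref{thm:routing}, diffusion networks of polylogarithmic width and precision need depth $\widetilde\Omega(n)$ for this task. The rescaled filter $T_k(1-\lambda)/(2k^2)$ is $1$-integral-Lipschitz. Hence the size in Proposition~\ref{prop:filters}(b) cannot be polylogarithmic in $N/\eps$, and Theorem~\ref{thm:routing}(b) does not extend to all integral-Lipschitz filters.

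\textbf{The gates depend on the graph.} Like an eigendecomposition, they come from preprocessing. The construction breaks symmetries of $\G$. After a uniformly random relabeling of the nodes it is permutation equivariant in distribution, but a single outcome need not be equivariant. Our results concern the cost of moving and combining signals on a given graph. They do not address graph distinguishability or learning, and we have not optimized the exponents of the logarithms.

\end{document}
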